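# Absorbing Random Walks and Laplace Learning at the Critical Labeling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning assigns to each vertex the expected label at which a random walk is absorbed. On a random geometric graph with $n$ vertices, bandwidth $\varepsilon$ and labeling rate $\beta$, it is consistent when $\beta\gg\varepsilon^2$ and degenerates when $\beta\ll\varepsilon^2$. We determine its limit in the remaining window $\beta\asymp\varepsilon^2$. The hard label constraints become a quadratic penalty, and the predictions converge uniformly to the solution of a screened Poisson equation whenever $\varepsilon\to0$ and the degree grows faster than $\log n$. The error is $\varepsilon+(n\varepsilon^d)^{-1}+(n\varepsilon^2)^{-1/2}$ up to logarithms, and this order cannot be improved. Below the window, the centered and rescaled predictions converge to a weighted form of Poisson learning. The underlying estimate for the Green matrix also improves the rate for Poisson learning from $\varepsilon^{1/(d+2)}$ to $\varepsilon+(n\varepsilon^d)^{-1}$, up to logarithms.

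## 1 Introduction

Similarity graphs are a standard way to use unlabeled images, documents and measurements when annotation is expensive. A few vertices receive labels, and the edges carry them to the rest.

Laplace learning (Zhu et al., 2003) does this by running a random walk until it reaches a labeled vertex. Nadler et al. (2009) observed that its output becomes nearly constant when labels are rare. Calder, Slepčev and Thorpe (2023) located the transition on random geometric graphs. They proved degeneracy for $\beta\ll\varepsilon^2$, and consistency with error $O(\varepsilon\beta^{-1/2})$, up to logarithms, for $\beta\gg\varepsilon^2$. Neither statement describes $\beta\asymp\varepsilon^2$, and to our knowledge the limit there has not been identified.

A related question is what the nearly constant output still contains. Calder et al. (2020) argued heuristically that its variation solves a Poisson equation, and proposed solving such an equation directly. Bungert et al. (2024) proved that this method, Poisson learning, converges in $L^1$ at rate about $\varepsilon^{1/(d+2)}$, or nearly $\varepsilon^{2/(d+4)}$ for uniform data. Their analysis needs dense graphs, with $\varepsilon$ larger than roughly $n^{-1/(3d)}$.

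This paper answers both questions through the absorption law of the walk. The analysis rests on two facts. First, that law has an exact representation through the Green matrix, which separates the spike at each label from its long-range effect. Second, although the graph Laplacian has sampling noise of order $(n\varepsilon^d)^{-1/2}$ in a weak norm, a duality argument shows that its inverse essentially feels only the square of this noise. We obtain the following results.

- **Critical limit.** The predictions converge, uniformly over unlabeled vertices, to an explicit Tikhonov regularization of the regression function (Theorem 3). Labels may be noisy, and the regression function need only be measurable.
- **Optimal rate.** A lower bound matches the error up to logarithms (Proposition 4).
- **Subcritical limit.** After centering and rescaling, Laplace learning has a nontrivial limit even with finitely many labels (Theorem 5).
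- **Green matrix at logarithmic degree.** Every row converges at a nearly linear rate in $\varepsilon$ and in the inverse degree (Theorem 1). The same rate follows for Poisson learning and for centered hitting times (Corollary 2).

Several ingredients have precedents. Many small absorbers are known to produce a zeroth-order term in continuum problems (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). The degree term that dominates hitting times on geometric graphs was found by von Luxburg et al. (2014). Negative-norm consistency of graph Laplacians was used for eigenvectors by García Trillos et al. (2025), and Armstrong and Venkatraman (2023) developed homogenization for point clouds of constant intensity. We also use interpolation in the manner of Burago et al. (2014), the truncations of Stampacchia (1965), the entropy and moment argument of Nash (1958), and Aubin–Nitsche duality.

**Paper organization.** Section 2 sets up the model. Section 3 treats the Green matrix, and Section 4 states the continuum limits. Section 5 works out an example, and Section 6 discusses scope. Proofs are in Appendix A.

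## 2 Preliminaries

### 2.1 Notation

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. Let $\mu=\rho\,dx$ be a probability measure with $\rho$ smooth and positive on $\bar\Omega$. The vertices $\mathcal X=\{X_1,\dots,X_n\}$ are i.i.d. from $\mu$, with empirical measure $\mu_n$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $L^p(\mu_n)$.

Let $\eta\ge0$ be bounded and nonincreasing, with $\eta(1/2)>0$, $\eta(t)=0$ for $t>1$, and $\int\eta(|z|)dz=1$. Put $\eta_\varepsilon(z)=\varepsilon^{-d}\eta(|z|/\varepsilon)$ and $\sigma=\int\eta(|z|)z_1^2dz$. The weight operator, degree, transition matrix and Laplacian are
$$
Kf(x)=\int\eta_\varepsilon(x-y)f(y)\,d\mu_n(y),\qquad D=K1,\qquad P=D^{-1}K,\qquad L_n=\frac{2}{\sigma\varepsilon^2}(D-K).
$$
On a connected graph, the Green matrix $G_n$ is the symmetric kernel for which $G_nf(x)=\langle G_n(x,\cdot),f\rangle$ is the mean-zero solution of $L_nw=f-\langle f,1\rangle$.

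The continuum operator is $L=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot)$. Its Neumann Green function $G$ is symmetric, and $G[f]=\int G(\cdot,y)f(y)d\mu(y)$ is the solution of $Lw=f-\int f\,d\mu$ with $\partial_\nu w=0$ and $\int w\,d\mu=0$. We use the classical bounds (see Krasovskii, 1967)
$$
|\nabla_x^jG(x,y)|\le C|x-y|^{2-d-j},\qquad j=0,1,2, \tag{1}
$$
where the right side is $C(1+|\log|x-y||)$ if $d=2$ and $j=0$. Write $G^\varepsilon(x,y)=G(x,y)1_{|x-y|>\varepsilon}$.

For $\varepsilon\le1/3$, set
$$
\ell=\log(1/\varepsilon),\qquad \theta=\sqrt{\frac{\log n}{n\varepsilon^d}},\qquad \delta=\varepsilon\ell+\theta^2 .
$$
Fix any $A\ge1$. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-A}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\Omega,\rho,\eta,A$ and the profile $b$ below. **We assume throughout that $\delta$ is below a small constant.** In particular, the degree $n\varepsilon^d$ need only be a large multiple of $\log n$.

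### 2.2 Laplace Learning

We now define the predictor and the labeling model.

**Definition 1 (Laplace learning).** Given $\Gamma\subset\mathcal X$ and labels $Y_z\in[-1,1]$ for $z\in\Gamma$, let $u$ solve $L_nu=0$ off $\Gamma$ and $u=Y$ on $\Gamma$. On components without labels, set $u=0$. Equivalently, $u(x)$ is the expected label at which the walk $P$, started at $x$, is absorbed in $\Gamma$.

**Definition 2 (Random labeling).** Let $b:\Omega\to[0,1]$ be measurable with $\int b\,d\mu>0$, and let $\beta\in(0,1]$. The pairs $(X_i,Y_i)$ are i.i.d., with $g(x)=\mathbb E[Y_i\mid X_i=x]$. Given these pairs, each $X_i$ joins $\Gamma$ independently with probability $\beta b(X_i)$. We write
$$
m=n\beta,\qquad \lambda=\frac{2\beta}{\sigma\varepsilon^2}.
$$

The critical window is $\lambda\asymp1$. Taking $b$ to be an indicator confines the labels to a subregion.

## 3 Green Matrix of the Random Walk

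This section expresses absorption through $G_n$ and then compares $G_n$ with $G$.

### 3.1 Representation of the Absorption Law

Let $q$ be supported on $\Gamma$, with $\langle D,q\rangle=0$. Then $Kq$ has mean zero, so
$$
u_q:=q+\frac{2}{\sigma\varepsilon^2}G_nKq\qquad\text{satisfies}\qquad L_nu_q=\frac{2}{\sigma\varepsilon^2}Dq. \tag{2}
$$
Thus $u_q$ is harmonic off $\Gamma$. Conversely, $q^*=u-Pu$ is supported on $\Gamma$, and $L_nu=\frac2{\sigma\varepsilon^2}Dq^*$. Hence, for some constant $c^*$,
$$
u=c^*+u_{q^*},\qquad \langle D,q^*\rangle=0,\qquad |q^*|\le2. \tag{3}
$$
The first term of $u_q$ is the spike at the labels, and the second is their long-range effect.

### 3.2 Convergence of the Green Matrix

The long-range effect is controlled by the following estimate.

**Theorem 1.** *W.h.p. the graph is connected and*
$$
\max_{x\in\mathcal X}\|G_n(x,\cdot)-G^\varepsilon(x,\cdot)\|_1\lesssim\varepsilon\log\frac1\varepsilon+\frac{\log n}{n\varepsilon^d}.
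$$

**Corollary 2.** *W.h.p. both of the following hold.*

i) *(Poisson learning.) For all $(a_z)_{z\in\mathcal X}$ with $\sum_z a_z=0$, the mean-zero solution of $L_nw=n\sum_za_z1_z$ satisfies*
$$\Big\|w-\sum_za_zG^\varepsilon(\cdot,z)\Big\|_1\lesssim\delta\sum_z|a_z|.$$

ii) *(Hitting times.) For every $y\in\mathcal X$, the expected time $\tau_y(x)$ to reach $y$ from $x$ satisfies*
$$\Big\|\frac{\sigma\varepsilon^2}{2}\big(\tau_y-\langle\tau_y,1\rangle\big)-G[\rho]+G^\varepsilon(\cdot,y)\int\rho\,d\mu\Big\|_1\lesssim\delta.$$

The sources in Corollary 2 are prescribed. In Laplace learning the source $q^*$ depends on the solution, and the next section identifies it.

## 4 Continuum Limits of Laplace Learning

### 4.1 The Critical Window

Let $v_\lambda$ be the unique minimizer in $H^1(\Omega)$ of
$$
\int_\Omega\rho^2\big(|\nabla v|^2+\lambda b\,(v-g)^2\big)\,dx .
$$
It satisfies $|v_\lambda|\le1$ and solves
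$$
-\operatorname{div}(\rho^2\nabla v_\lambda)+\lambda\rho^2b\,(v_\lambda-g)=0\ \text{ in }\Omega,\qquad \partial_\nu v_\lambda=0\ \text{ on }\partial\Omega. \tag{4}
$$
Equivalently, $v_\lambda=\int v_\lambda d\mu+\lambda G[\rho h]$, where $h=b(g-v_\lambda)$ and $\int\rho h\,d\mu=0$. By (1), $v_\lambda$ is Lipschitz.

**Theorem 3.** *Under random labeling, w.h.p.*
$$
\max_{x\in\mathcal X\setminus\Gamma}|u(x)-v_\lambda(x)|\lesssim(1+\lambda)\left(\varepsilon\log\frac1\varepsilon+\frac{\log n}{n\varepsilon^d}+\sqrt{\frac{\log n}{m}}\right).
$$

For fixed $\lambda>0$ we have $m\asymp n\varepsilon^2$. The right side then vanishes as soon as $\varepsilon\to0$ and $n\varepsilon^d/\log n\to\infty$.

### 4.2 Optimality of the Rate

The next result shows that only the logarithms in Theorem 3 can be improved in the critical window.

**Proposition 4.** *Fix $\lambda>0$. Suppose that $b$ and $g$ are smooth, $b$ has compact support in $\Omega$, and $\nabla v_\lambda$ does not vanish identically on $\partial\Omega$. If $\delta\to0$, then for large $n$,*
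$$
\mathbb E\max_{x\in\mathcal X\setminus\Gamma}|u(x)-v_\lambda(x)|\ge c\Big(\varepsilon+\frac1{n\varepsilon^d}\Big),
$$
*where $c>0$ does not depend on $n$ or $\varepsilon$. If $\operatorname{Var}(Y\mid X)$ is bounded away from zero, the expectation is also at least $c\,m^{-1/2}$.*

For noisy labels, the best bandwidth therefore gives error $n^{-1/(d+1)}$ when $d\ge3$ and $n^{-1/4}$ when $d=2$, up to logarithms.

### 4.3 Below the Critical Window

When labels are rarer, $u$ flattens, and we study its leading nonconstant term. For nonempty $\Gamma$, put
$$
\lambda_\Gamma=\frac{2|\Gamma|}{\sigma n\varepsilon^2},\qquad \bar Y=\frac{\sum_{z\in\Gamma}D(z)Y_z}{\sum_{z\in\Gamma}D(z)},\qquad U_\Gamma=\frac1{|\Gamma|}\sum_{z\in\Gamma}D(z)(Y_z-\bar Y)\,G^\varepsilon(\cdot,z).
$$

**Theorem 5.** *W.h.p., simultaneously for all nonempty $\Gamma$ and all labels in $[-1,1]$,*
$$
\Big\|\frac{u-\langle u,1\rangle}{\lambda_\Gamma}-U_\Gamma\Big\|_1\lesssim\delta+|\Gamma|\theta^2. \tag{5}
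$$
*Under random labeling, w.h.p. either $\Gamma$ is empty or the left side of (5) is $\lesssim\delta+\lambda$.*

**Interpretation of the limits.**

- For $\lambda\asymp1$, the value $v_\lambda(x)$ is the mean of $g$ at the point where a reflected diffusion is killed. The diffusion has generator $\rho^{-2}\operatorname{div}(\rho^2\nabla\,\cdot)$ and killing rate $\lambda b$. Exact interpolation of the labels thus acts as regularization of strength $1/\lambda$.
- For $\lambda\to0$, the centered output is Poisson learning with each label weighted by its degree. In the interior, this weight tends to the density $\rho$.

## 5 Illustrative Example: Collapse onto the Majority Class

We solve (4) in closed form to see how the critical limit affects classification.

**Setting.** Let $\rho$ be constant, $b=1$ and $Y\in\{-1,1\}$. Let $g=a+\phi$, where $\phi$ is a Neumann eigenfunction of $-\Delta$ with eigenvalue $\kappa>0$. Assume $|g|\le1$ and $0<a<M:=\max(-\phi)$, so that the Bayes classifier $\operatorname{sign}g$ uses both classes. Fix $\lambda$ and let $\delta\to0$.

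**Results.** Equation (4) gives $v_\lambda=a+\lambda\phi/(\lambda+\kappa)$. This is positive on $\bar\Omega$ exactly when $\lambda<\lambda_*:=a\kappa/(M-a)$. Theorem 3 gives the following outcomes, with probability tending to one.

| Decision rule | Labeling rate | Outcome on unlabeled vertices |
|---|---|---|
| $\operatorname{sign}u$ | $\lambda<\lambda_*$ | All receive the majority class |
| $\operatorname{sign}u$ | $\lambda>\lambda_*$ | Each class receives a positive fraction |
| $\operatorname{sign}\big(u-\frac{a\kappa}{\lambda+\kappa}\big)$ | any $\lambda>0$ | Agrees with Bayes outside a vanishing fraction |

**Takeaway.** The collapse occurs at a sharp constant inside the critical window. In this example it is caused entirely by the decision threshold.

## 6 Conclusion and Discussion

We identified the limit of Laplace learning at the critical labeling rate, with its rate of convergence, and its leading nonconstant term below that rate. Both follow from one estimate on the Green matrix. That estimate holds at logarithmic degree, where the graph Laplacian is not pointwise consistent.

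**Limitations and scope.** We assume a smooth domain and density, which is more regularity than Bungert et al. (2024) require. Constants depend on the dimension, and graphs of bounded degree are not covered. Logarithmic factors separate Theorem 3 from Proposition 4. The dependence on $\lambda$ is not optimized for $\lambda\to\infty$.

## Appendix A: Technical Details

### A.1 Concentration

We use only polynomially many events, so union bounds affect only constants. For bounded $F$, put
$$N(F)=\|F\|_{L^2(\mu)}\sqrt{\frac{\log n}{n}}+\sup|F|\,\frac{\log n}{n}.$$
Bernstein's inequality gives $|\int F\,d(\mu_n-\mu)|\lesssim N(F)$ w.h.p. Applying it to a net of balls, and conditionally on each vertex, gives w.h.p.
$$
\mu_n(B(x,t))\asymp t^d\qquad(x\in\bar\Omega,\ \varepsilon/16\le t\le\operatorname{diam}\Omega), \tag{6}
$$
$$
\Big|\int\eta_\varepsilon(x-y)(x-y)\,d(\mu_n-\mu)(y)\Big|\lesssim\varepsilon\theta\qquad(x\in\mathcal X). \tag{7}
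$$
We work on this event. In particular, $D\asymp1$.

**Lemma 6.** *If a fixed kernel satisfies $|Q(x,y)|\le\eta_\varepsilon(x-y)\min\{\omega(x),\omega(y)\}$, then w.h.p.*
$$\Big|\frac1{n^2}\sum_{i\ne j}Q(X_i,X_j)-\iint Q\,d\mu\,d\mu\Big|\lesssim N(\omega).$$

*Proof.* Let $\bar Q$ be the double integral. For a set $T$ of $\lfloor n/2\rfloor$ indices, let $Q_T$ be the average of $Q(X_i,X_j)$ over $i\in T$ and $j\notin T$.

W.h.p. the points outside $T$ satisfy the upper bound in (6). Given these points, $Q_T$ is an empirical mean of a function bounded by $C\omega$. Its conditional expectation is an empirical mean of $y\mapsto\int Q(x,y)d\mu(x)$, which is also bounded by $C\omega$. Two applications of Bernstein's inequality give $|Q_T-\bar Q|\le t:=CN(\omega)$ outside probability $Cn^{-A-2}$.

Always $|Q_T-\bar Q|\lesssim n^2t$. The average $\hat Q$ over all pairs $i\ne j$ is the average of $Q_T$ over $T$. Convexity gives $\mathbb E(|\hat Q-\bar Q|-t)_+\lesssim n^{-A}t$, and Markov's inequality gives $|\hat Q-\bar Q|\le2t$ w.h.p. Changing the normalization to $n^{-2}$ costs $O(t)$. ∎

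### A.2 Interpolation and Isoperimetry

Define
$$
|\nabla_n\varphi|(x)=\frac1\varepsilon\int\eta_\varepsilon(x-y)|\varphi(x)-\varphi(y)|\,d\mu_n(y),\qquad \mathrm{TV}(\varphi)=\int|\nabla_n\varphi|\,d\mu_n,
$$
$$
E_n(w,\varphi)=\langle L_nw,\varphi\rangle=\frac1{\sigma\varepsilon^2}\iint\eta_\varepsilon(x-y)(w(x)-w(y))(\varphi(x)-\varphi(y))\,d\mu_n\,d\mu_n .
$$
Let $E_\varepsilon$ be the same double integral against $\mu\otimes\mu$. By Cauchy–Schwarz,
$$
\mathrm{TV}(\varphi)^2\lesssim\mu_n(\varphi\ne0)\,E_n(\varphi,\varphi). \tag{8}
$$

For $s\in[\varepsilon,1]$, take a maximal $(s/16)$-separated set $\{x_\alpha\}\subset\bar\Omega$. Choose a smooth partition of unity $\{\psi_\alpha^s\}$ on $\bar\Omega$ such that $\psi^s_\alpha$ is supported in $B(x_\alpha,s/8)$, is $\gtrsim1$ on $B(x_\alpha,s/16)$, and has $|\nabla\psi_\alpha^s|\lesssim1/s$. Set
$$
I_s\varphi=\sum_\alpha\varphi_\alpha\psi_\alpha^s,\qquad \varphi_\alpha=\frac{\langle\varphi,\psi^s_\alpha\rangle}{\langle1,\psi^s_\alpha\rangle}.
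$$
This operator is self-adjoint on $L^2(\mu_n)$. We omit $s$ when $s=\varepsilon$.

Let $x\in\mathcal X$ and $x'\in\bar\Omega$ with $|x-x'|\le\varepsilon/4$. Every vertex that contributes to $I\varphi$ at $x'$ is within $\varepsilon/2$ of $x$. Hence
$$
|I\varphi(x')-\varphi(x)|+\varepsilon|\nabla I\varphi(x')|\lesssim\varepsilon|\nabla_n\varphi|(x). \tag{9}
$$
Averaging (9) over $x$ or $x'$ gives $\int|\nabla I\varphi|\,dx\lesssim\mathrm{TV}(\varphi)$ and its local versions. It also transfers the local $L^1$ Poincaré inequality of $\Omega$ to the graph:
$$
\inf_c\int_{B(x,s)}|\varphi-c|\,d\mu_n\lesssim s\int_{B(x,Cs)}|\nabla_n\varphi|\,d\mu_n\qquad(s\ge\varepsilon). \tag{10}
$$
Summing (10) over a cover with bounded overlap yields
$$
\|\varphi-I_s\varphi\|_1\lesssim s\,\mathrm{TV}(\varphi),\qquad 
\mathrm{TV}(1_W)\gtrsim\frac{\mu_n(W)}{\max\{\varepsilon,\mu_n(W)^{1/d}\}}\quad\text{if }\mu_n(W)\le\tfrac12. \tag{11}
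$$
For the second bound, take $s=C\max\{\varepsilon,\mu_n(W)^{1/d}\}$, so that every ball of the cover has mass at least $2\mu_n(W)$. The left side of (10) is then the mass of $W$ in the ball. In particular, the graph is connected.

Finally, let $\Lambda=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<3\varepsilon\}$. The continuum trace and Poincaré inequalities give
$$
\int_\Lambda\Big|w-\int w\,d\mu\Big|\,dx\lesssim\varepsilon\int_\Omega|\nabla w|\,dx. \tag{12}
$$

### A.3 Level Sets and the Killed Walk

Fix $c_1>0$ so small that $\mu_n(W)\le c_1\varepsilon^d$ implies $K1_W\le D/2$. Let $J$ be the least integer with $2^{-J}\le c_1\varepsilon^d$.

**Lemma 7.** *Suppose $L_nw\le F$, where $F\ge0$ and $\|F\|_1\le1$. Let $t_j=\min\{t:\mu_n(w>t)\le2^{-j}\}$. Then*
$$
t_{j+1}-t_j\lesssim2^{j(1-2/d)}\quad(1\le j<J),\qquad \mathrm{TV}((w-t_j)_+)\lesssim2^{-j/d}\quad(1\le j\le J),
$$
*and $\max w-t_J\lesssim\varepsilon^2\|F\|_\infty$.*

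*Proof.* Let $\Delta=t_{j+1}-t_j$ and $T=\min\{(w-t_j)_+,\Delta\}$. Then $E_n(T,T)\le E_n(w,T)\le\Delta$. For $t\in[t_j,t_{j+1})$, the set $\{w>t\}$ has mass in $(2^{-j-1},2^{-j}]$. The coarea formula, (11) and (8) give
$$\Delta\,2^{-j(1-1/d)}\lesssim\mathrm{TV}(T)\lesssim(2^{-j}\Delta)^{1/2}.$$
This bounds $\Delta$ and shows $\mathrm{TV}(T)\lesssim2^{-j/d}$.

For $W=\{w>t_J\}$, the choice of $c_1$ gives
$$1\ge\langle L_nw,1_W\rangle\gtrsim\varepsilon^{-2}\|(w-t_J)_+\|_1.$$
Hence $\mathrm{TV}((w-t_J)_+)\lesssim\varepsilon\asymp2^{-J/d}$. Summing the layers proves the second claim. At a maximum point of $w$ we have $L_nw\gtrsim\varepsilon^{-2}(\max w-t_J)$, which proves the third. ∎

**Lemma 8.** *For $x\in\mathcal X$ and $S\in[\varepsilon,1]$, the probability density $p=(\mathrm{Id}+S^2L_n)^{-1}(n1_x)$ satisfies $\mathrm{TV}(p)\lesssim1/S$.*

*Proof.* The function $w=S^2p$ is positive, with $\|w\|_1=S^2$ and $L_nw=n1_x-p$. Choose $1\le j\le J$ with $2^{-j}\asymp S^d$, and let $t=2^jS^2$. Markov's inequality gives $t\ge t_j$, so $\mathrm{TV}((w-t)_+)\lesssim S$ by Lemma 7.

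We bound the remaining part by its Fisher information. Since $(a-b)^2\le(a+b)(a-b)\log(a/b)$ for $a,b>0$, Cauchy–Schwarz gives
$$
\mathrm{TV}(w\wedge t)^2\lesssim S^2E_n(w,\log(w\wedge t))\le S^2\langle p,\log_+(2^j/p)\rangle .
$$
Let $r(y)=|y-x|$. Pointwise, $p\log_+(2^j/p)\le pr/S+2^je^{-r/S}$. The last term has integral $O(1)$ by (6). Also $\langle p,r\rangle=-E_n(w,r)\lesssim\mathrm{TV}(w)$.

Thus $Z=\mathrm{TV}(w)/S$ satisfies $Z\lesssim1+\sqrt{1+Z}$, and so $Z\lesssim1$. ∎

Let $H$ be the kernel of $G_nK$, so that $H(x,\cdot)=KG_n(x,\cdot)$.

**Lemma 9.** *For every vertex $x$, we have $\|H(x,\cdot)\|_1\lesssim1$. Moreover:*

- *if $d\ge3$, then $\|H(x,\cdot)\|_\infty\lesssim\varepsilon^{2-d}$ and $\|H(x,\cdot)\|_2^2\lesssim\varepsilon^{3-d}$;*
- *if $d=2$, then $\|H(x,\cdot)\|_\infty\lesssim\ell$ and $\int e^{c|H(x,\cdot)|}d\mu_n\lesssim1$.*

*Proof.* Let $w=G_n(x,\cdot)-\sigma\varepsilon^2n1_x/(2D(x))$. Direct substitution gives
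$$H(x,\cdot)=Dw+\frac{\sigma\varepsilon^2}2,\qquad L_nw=\frac{\eta_\varepsilon(\cdot-x)}{D(x)}-1.$$
Apply Lemma 7 to $w$ and $-w$. Put $a_j=2^{j(1-2/d)}$ if $d\ge3$ and $a_j=j$ if $d=2$. For $j\le J$, the function $w$ is within $Ca_j$ of a median outside a set of mass $2^{1-j}$. It is within $Ca_J$ everywhere.

Since $\sum_j2^{-j}a_j\lesssim1$ and $w$ has mean $O(\varepsilon^2)$, the median is $O(1)$. The claims follow by summing over $j\le J$. In particular, $\sum_{j\le J}2^{j(1-4/d)}\lesssim\varepsilon^{3-d}$ for $d\ge3$. ∎

### A.4 Weak Consistency

Put $V_\alpha=G[\psi_\alpha/\int\psi_\alpha d\mu]$ and $\omega_\alpha(x)=(|x-x_\alpha|+\varepsilon)^{1-d}$. Then
$$
|V_\alpha|+|\nabla V_\alpha|\lesssim\omega_\alpha,\qquad|\nabla^2V_\alpha(x)|\lesssim(|x-x_\alpha|+\varepsilon)^{-d},\qquad N(\omega_\alpha)\lesssim\varepsilon\ell. \tag{13}
$$
These follow from (1) by integration, except for the Hessian bound within $O(\varepsilon)$ of $x_\alpha$. There we apply the Schauder estimate (Gilbarg and Trudinger, 2001, Chapter 6), rescaled to radius $O(\varepsilon)$, to $V_\alpha-V_\alpha(x_\alpha)$.

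The bounds (1) also give, for $y\in\operatorname{supp}\psi_\alpha$ and $|z-y|\le\varepsilon$,
$$
|V_\alpha(x)-G^\varepsilon(x,y)|+|G^\varepsilon(x,z)-G^\varepsilon(x,y)|\lesssim\varepsilon\ell\,(|x-y|+\varepsilon)^{1-d}. \tag{14}
$$
The right side has $\mu_n$-integral $O(\varepsilon\ell)$ in either variable.

For a mean-zero function $f$ on $\mathcal X$, define
$$V_f=\sum_\alpha\langle f,\psi_\alpha\rangle V_\alpha,\qquad r_f=L_nV_f-f.$$
The residual $r_f$ has mean zero. For continuous $w$, the definition of $V_f$ gives
$$
\int(LV_f)\,w\,d\mu=\sum_\alpha\langle f,\psi_\alpha\rangle\frac{\int\psi_\alpha w\,d\mu}{\int\psi_\alpha\,d\mu}. \tag{15}
$$

**Lemma 10.** *W.h.p. the following hold for all mean-zero $f$ and all $\varphi$.*

i) *Suppose $|\nabla V_f|\le M_1$ and $|f|+|\nabla V_f|+|\nabla^2V_f|\le M_2$, where $f=0$ off $\mathcal X$. Suppose the functions $M_1,M_2$ vary by at most a constant factor over distance $\varepsilon$. Then*
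$$|\langle r_f,\varphi\rangle|\lesssim\int(\theta M_1+\varepsilon M_2)|\nabla_n\varphi|\,d\mu_n+\int_\Lambda M_2|I\varphi|\,dx.$$

ii) *If $\|f\|_\infty\le1$, then $|\langle r_f,\varphi\rangle|\lesssim(\theta+\varepsilon\ell)\mathrm{TV}(\varphi)$, and $|\langle r_f,V_\gamma\rangle|\lesssim\varepsilon\ell$ for every $\gamma$.*

*Proof.* Write $V=V_f$. For i), we pass from $E_n(V,\varphi)$ to $\langle f,\varphi\rangle$ in four steps.

*Step 1: replace $\varphi$ by $I\varphi$.* At distance more than $\varepsilon$ from the boundary, $\int\eta_\varepsilon(x-y)(x-y)d\mu(y)=O(\varepsilon^2)$. Closer to the boundary, $\Omega$ differs from a half-space inside $B(x,\varepsilon)$ by volume $O(\varepsilon^{d+1})$. The integral is then an $O(\varepsilon)$ multiple of the nearest normal $\nu$, plus $O(\varepsilon^2)$. The Neumann condition gives $\nabla V(x)\cdot\nu=O(\varepsilon M_2)$.

Let $L_\varepsilon$ be $L_n$ with $\mu$ in place of $\mu_n$. Taylor's formula and (7) now yield
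$$
|L_\varepsilon V|\lesssim M_2,\qquad|L_nV|\lesssim M_2+\theta M_1/\varepsilon. \tag{16}
$$
By (9), $\langle L_nV,\varphi-I\varphi\rangle$ satisfies the bound in i).

*Step 2: replace $E_n$ by $E_\varepsilon$.* Either form, evaluated at $(V,I\varphi)$, equals
$$
\sum_{\alpha,\gamma}\frac{\varphi_\alpha-\varphi_\gamma}{\sigma\varepsilon^2}\iint\eta_\varepsilon(x-y)\psi_\gamma(x)\,(V(x)-V(y))\,(\psi_\alpha(x)-\psi_\alpha(y))
$$
with the corresponding measure. Only pairs with $|x_\alpha-x_\gamma|\le2\varepsilon$ contribute. Expand
$$V(x)-V(y)=\nabla V(x_\gamma)\cdot(x-y)+O(\varepsilon^2M_2(x_\gamma)).$$
The coordinates of $x-y$ give fixed kernels, independent of $f$ and $\varphi$. Lemma 6 applies to them with $\omega=C\varepsilon^{-1}1_{B(x_\gamma,2\varepsilon)}$, for which $N(\omega)\lesssim\varepsilon^{d-1}\theta$. So each term changes by at most
$$C(\theta M_1+\varepsilon M_2)(x_\gamma)\,\varepsilon^{d-1}|\varphi_\alpha-\varphi_\gamma|.$$
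By (10), $\varepsilon^{d-1}|\varphi_\alpha-\varphi_\gamma|\lesssim\int_{B(x_\gamma,C\varepsilon)}|\nabla_n\varphi|\,d\mu_n$. Summing gives the bound in i).

*Step 3: replace $E_\varepsilon$ by the local form.* We claim that, for $w\in C^1(\bar\Omega)$,
$$
\Big|E_\varepsilon(V,w)-\int(LV)w\,d\mu\Big|\lesssim\varepsilon\int_\Omega M_2|\nabla w|\,dx+\int_\Lambda M_2|w|\,dx. \tag{17}
$$
Take a cutoff $\chi$ that vanishes within $2\varepsilon$ of the boundary, equals one off $\Lambda$, and has $|\nabla\chi|\lesssim1/\varepsilon$. The contribution of $(1-\chi)w$ is bounded using (16).

For $\chi w$, write each increment as the integral of its gradient along a segment and change variables. This gives $E_\varepsilon(V,\chi w)=\int\nabla(\chi w)\cdot\Psi\,dz$, where
$$
\Psi(z)=\frac1{\sigma\varepsilon}\int_0^1\!\!\int\eta(|a|)\,a\,(V(z_+)-V(z_-))\rho(z_+)\rho(z_-)\,da\,dt,
$$
with $z_+=z+(1-t)\varepsilon a$ and $z_-=z-t\varepsilon a$. Taylor's formula gives $\Psi=\rho^2\nabla V+O(\varepsilon M_2)$, and (17) follows. Apply it to $w=I\varphi$ and use (9).

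*Step 4: return to $f$.* By (15) and (9),
$$\Big|\int(LV)I\varphi\,d\mu-\langle f,\varphi\rangle\Big|\lesssim\varepsilon\int|f|\,|\nabla_n\varphi|\,d\mu_n.$$
This proves i).

For ii), the bounds (13) allow $M_1=C$ and $M_2=C\ell$. Subtracting a constant from $\varphi$ and using (12) gives the first claim. For the second, write
$$
\langle r_f,V_\gamma\rangle=(E_n-E_\varepsilon)(V,V_\gamma)+\Big[E_\varepsilon(V,V_\gamma)-\int(LV)V_\gamma\,d\mu\Big]+\Big[\int(LV)V_\gamma\,d\mu-\langle f,V_\gamma\rangle\Big].
$$
The first bracket is $O(\varepsilon\ell)$ by (17) and (12). The second is $O(\varepsilon)$ by (15) and (13).

For the remaining term, note that $\omega_\alpha\omega_\gamma\lesssim\omega_\gamma(x_\alpha)(\omega_\alpha+\omega_\gamma)$. Lemma 6 and (13) therefore give, for all $\alpha,\gamma$,
$$|(E_n-E_\varepsilon)(V_\alpha,V_\gamma)|\lesssim\varepsilon\ell\,\omega_\gamma(x_\alpha).$$
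Since $|\langle f,\psi_\alpha\rangle|\lesssim\varepsilon^d$ and $\sum_\alpha\varepsilon^d\omega_\gamma(x_\alpha)\lesssim1$, this term is $O(\varepsilon\ell)$ as well. ∎

### A.5 Proof for Theorem 1

By Bernstein's inequality and (13), w.h.p. $|\langle V_\alpha,1\rangle|\lesssim\varepsilon\ell$ for all $\alpha$. The rest of the argument is deterministic.

Let $f$ have mean zero and $\|f\|_\infty\le1$. Put
$$s=\sqrt\delta,\qquad\xi=V_f-\langle V_f,1\rangle-G_nf.$$
Then $\xi$ has mean zero and $L_n\xi=r_f$. Also $\theta\le s$ and $\varepsilon\ell\le s^2$, so Lemma 10 gives $|\langle r_f,\varphi\rangle|\lesssim s\,\mathrm{TV}(\varphi)$. We show that $\|\xi\|_\infty\lesssim s^2$.

*Local variation.* For $t\ge\varepsilon$, take a $(1/t)$-Lipschitz cutoff $\chi$ equal to one on $B(x,2t)$ and zero off $B(x,3t)$. Expanding the increments gives
$$E_n(\chi\xi,\chi\xi)\le\langle r_f,\chi^2\xi\rangle+Ct^{d-2}\|\xi\|_\infty^2.$$
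Let $T=\mathrm{TV}(\chi\xi)$. Since $\mathrm{TV}(\chi^2\xi)\le T+Ct^{d-1}\|\xi\|_\infty$, inequality (8) gives
$$T^2\lesssim t^d\big(sT+st^{d-1}\|\xi\|_\infty+t^{d-2}\|\xi\|^2_\infty\big).$$
Consequently,
$$
\int_{B(x,t)}|\nabla_n\xi|\,d\mu_n\le T\lesssim t^d\big(s+\|\xi\|_\infty/t\big). \tag{18}
$$

*Local averages.* Let $\psi^s$ be a member of the partition at scale $s$, centered at $x_0$, and set $f'=\psi^s/\langle\psi^s,1\rangle-1$. The corresponding local average of $\xi$ is
$$
\langle\xi,f'\rangle=\langle r_f,V_{f'}\rangle-\langle r_{f'},\xi\rangle .
$$
Since $\|f'\|_1\le2$, the first term is $O(\varepsilon\ell)$ by Lemma 10 ii). For the second, (13) allows Lemma 10 i) with
$$M_1=C(|x-x_0|+s)^{1-d},\qquad M_2=C\ell\,(|x-x_0|+s)^{-d}.$$
The boundary term is $O(\varepsilon\ell\|\xi\|_\infty/s)$. Using (18) on dyadic radii $s\le t\lesssim1$, we get
$$
|\langle r_{f'},\xi\rangle|\lesssim\sum_t(\theta t+\varepsilon\ell)\Big(s+\frac{\|\xi\|_\infty}t\Big)\lesssim s^2+s\log(1/s)\|\xi\|_\infty .
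$$
Hence $\|I_s\xi\|_\infty\lesssim s^2+s\log(1/s)\|\xi\|_\infty$.

*Point values.* Take $p$ from Lemma 8 with $S=Ms$, where $M$ is a large constant. Then
$$
\xi(x)=\langle I_s\xi,p\rangle+\langle\xi,p-I_sp\rangle+S^2\langle r_f,p\rangle .
$$
By (11) and Lemma 8,
$$\|\xi\|_\infty\le\|I_s\xi\|_\infty+\frac CM\|\xi\|_\infty+CMs^2.$$
Choose $M$ large and then $\delta$ small. Absorbing both multiples of $\|\xi\|_\infty$ gives $\|\xi\|_\infty\lesssim\delta$.

*Conclusion.* We have $\langle V_f,1\rangle=O(\varepsilon\ell)$, and (14) gives $V_f(x)=\langle G^\varepsilon(x,\cdot),f\rangle+O(\varepsilon\ell)$. Therefore
$$|\langle G_n(x,\cdot)-G^\varepsilon(x,\cdot),f\rangle|\lesssim\delta.$$
This also holds for $f=1$. Indeed, $G_n1=0$, and for $x\in\operatorname{supp}\psi_\alpha$, symmetry and (14) give $\langle G^\varepsilon(x,\cdot),1\rangle=\langle V_\alpha,1\rangle+O(\varepsilon\ell)$. The bound thus holds for every $\|f\|_\infty\le1$, which proves the theorem. ∎

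### A.6 Proof for Corollary 2

We first record an estimate that is also needed for Theorem 3.

**Lemma 11.** *For fixed measurable $h$ with $|h|\le2$, w.h.p.*
$$\|G_nKh-G[\rho h]\|_\infty+\Big|\langle D,h\rangle-\int\rho h\,d\mu\Big|\lesssim\delta.$$

*Proof.* For a vertex $x\in\operatorname{supp}\psi_\alpha$, Theorem 1 and (14) give $G_nKh(x)=\langle V_\alpha,Kh\rangle+O(\delta)$. The diagonal terms of this double sum contribute $O((n\varepsilon^d)^{-1})$. By Lemma 6 with $\omega=C\omega_\alpha$, the other terms are within $O(\varepsilon\ell)$ of
$$\iint V_\alpha(y)\eta_\varepsilon(y-z)h(z)\,d\mu(y)\,d\mu(z).$$
Replacing $V_\alpha(y)$ by $V_\alpha(z)$ costs $O(\varepsilon)$. Off $\Lambda$ we have $\int\eta_\varepsilon(y-z)d\mu(y)=\rho(z)+O(\varepsilon)$, and $\Lambda$ contributes $O(\varepsilon)$ by (12).

We are left with $\int V_\alpha\rho h\,d\mu$. By symmetry of $G$, this is the $\psi_\alpha$-average of the Lipschitz function $G[\rho h]$, so it equals $G[\rho h](x)+O(\varepsilon)$. The same computation with $1$ in place of $V_\alpha$ handles $\langle D,h\rangle=\langle1,Kh\rangle$. ∎

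Part i) of the corollary follows from $w=\sum_za_zG_n(\cdot,z)$ and Theorem 1.

For ii), we have $\tau_y-P\tau_y=1$ off $y$. Since $L_n\tau_y$ has mean zero,
$$\tfrac{\sigma\varepsilon^2}2L_n\tau_y=D-\langle D,1\rangle\,n1_y.$$
Apply $G_n$, then Theorem 1 and Lemma 11 with $h=1$. ∎

### A.7 Proof for Theorem 3

Condition on $\mathcal X$. Let $\zeta_z$ be independent variables with $|\zeta_z|\le2\cdot1_\Gamma(z)$. Then w.h.p., for every vertex $x$,
$$
\frac1m\Big|\sum_zH(x,z)(\zeta_z-\mathbb E[\zeta_z\mid\mathcal X])\Big|\lesssim Z:=\sqrt{\frac{\log n}m}+\varepsilon+\frac{\theta^2}\lambda, \tag{19}
$$
and likewise with $|H|$ in place of $H$. For $d\ge3$, Bernstein's inequality and Lemma 9 bound the left side by $C(\sqrt{\varepsilon\theta^2/\lambda}+\theta^2/\lambda)$. For $d=2$, Lemma 9 gives $\sum_z\mathbb E[|H(x,z)\zeta_z|^j\mid\mathcal X]\le m\,j!\,C^j$ for $j\ge2$. The moment form of Bernstein's inequality then gives $C(\sqrt{\log n/m}+\log n/m)$, and $\log n/m\asymp\theta^2/\lambda$.

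We may assume $m\ge C\log n$, since otherwise the theorem follows from $|u-v_\lambda|\le2$. Then $\langle D,1_\Gamma\rangle\gtrsim\beta$ w.h.p. Write $v=v_\lambda$, $\bar v=\int v\,d\mu$ and $h=b(g-v)$, and define
$$
q_0=1_\Gamma(Y-v),\qquad c_0=\frac{\langle D,q_0\rangle}{\langle D,1_\Gamma\rangle},\qquad q=q_0-c_01_\Gamma .
$$
Thus $\langle D,q\rangle=0$, $|c_0|\le2$ and $\mathbb E[q_0\mid\mathcal X]=\beta h$. Bernstein's inequality, Lemma 11 and $\int\rho h\,d\mu=0$ give
$$|c_0|\lesssim\delta+\sqrt{\log n/m}.$$

Let $e=\bar v+\frac{2}{\sigma\varepsilon^2}G_nKq-v$. Since $v=\bar v+\lambda G[\rho h]$,
$$
\frac e\lambda=\big(G_nKh-G[\rho h]\big)+G_nK\Big(\frac{q_0}\beta-h\Big)-c_0\,G_nK\frac{1_\Gamma}\beta .
$$
By Lemma 11, (19) and Lemma 9, these three terms are uniformly $O(\delta)$, $O(Z)$ and $O(|c_0|(1+Z))$. Therefore
$$\|e\|_\infty\lesssim\lambda\big(\delta+\sqrt{\log n/m}\big)+\theta^2.$$

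By (2), the function $\tilde u=\bar v+c_0+u_q$ is harmonic off $\Gamma$. It equals $Y+e$ on $\Gamma$ and $v+c_0+e$ off $\Gamma$. The maximum principle gives $\|u-\tilde u\|_\infty\le\|e\|_\infty$. Hence $|u-v|\le|c_0|+2\|e\|_\infty$ off $\Gamma$. ∎

### A.8 Proof for Proposition 4

Constants here may also depend on $\lambda$ and on the law of the labels. Write $v=v_\lambda$, and put
$$v_0=v1_{\Gamma^c},\qquad w=v_0+Y1_\Gamma,\qquad e=u-w.$$
Then $e$ vanishes on $\Gamma$, and $\|e\|_\infty$ is the error to be bounded. Harmonicity gives $E_n(u,e)=E_n(u,v_0)=0$. Combining these identities,
$$
E_n(e,e)-E_n(w,v_0)=-E_n(e,Y1_\Gamma)\le\frac{2}{\sigma\varepsilon^2}\langle D,1_\Gamma\rangle\|e\|_\infty. \tag{20}
$$
W.h.p. $D\lesssim1$ and $|\Gamma|\lesssim m$, so the right side is $\lesssim\|e\|_\infty$. All quantities below are polynomially bounded in $n$. For large $A$, the exceptional event therefore changes their expectations by $O(n^{-2})$.

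*First term.* Off $\Gamma$ we have $L_ne=-L_nw$. Cauchy–Schwarz gives
$$E_n(e,e)\gtrsim\varepsilon^2\|1_{\Gamma^c}L_nw\|_2^2.$$
Condition on $X_1=x$ being unlabeled and lying in a fixed interior ball on which $|\nabla v|\gtrsim1$. Then $L_nw(x)$ is $2/(\sigma n\varepsilon^2)$ times a sum of $n-1$ i.i.d. terms $\eta_\varepsilon(x-X_j)(v(x)-w(X_j))$. Each term has second moment $\gtrsim\varepsilon^{2-d}$ and vanishes with probability at least $1/2$, so its variance is $\gtrsim\varepsilon^{2-d}$. It follows that
$$\mathbb E\,E_n(e,e)\gtrsim(n\varepsilon^d)^{-1}.$$

*Second term.* Split pairs of vertices according to which are labeled. Since $\beta\asymp\varepsilon^2$,
$$
\mathbb E\,E_n(w,v_0)=E_\varepsilon(v,v)+\lambda\iint\eta_\varepsilon(x-y)\,b(y)(v(x)-g(y))v(x)\,d\mu\,d\mu+O(\varepsilon^2).
$$
Because $b$ has compact support and $\eta_\varepsilon$ is even, the middle term is $\lambda\int\rho^2b(v-g)v\,dx+O(\varepsilon^2)$. By (4), this equals $-\int\rho^2|\nabla v|^2dx+O(\varepsilon^2)$.

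Extend $v$ and $\rho$ smoothly beyond $\Omega$. The odd Taylor terms cancel over full balls, so
$$
E_\varepsilon(v,v)=\int_\Omega\rho^2|\nabla v|^2dx-\frac1{\sigma\varepsilon^2}\int_\Omega\int_{\Omega^c}\eta_\varepsilon(x-y)(v(x)-v(y))^2\rho(x)\rho(y)\,dy\,dx+O(\varepsilon^2).
$$
Near a boundary point where $\nabla v\ne0$, the pairs $(x,y)\in\Omega\times\Omega^c$ with $|x-y|\le\varepsilon/2$ and $|v(x)-v(y)|\gtrsim\varepsilon$ have measure $\gtrsim\varepsilon^{d+1}$. The subtracted term is therefore $\gtrsim\varepsilon$, and $-\mathbb E\,E_n(w,v_0)\gtrsim\varepsilon$. Taking expectations in (20) proves the first claim.

*Label noise.* Condition on $\mathcal X$ and $\Gamma$, with the graph connected and $1\le|\Gamma|\lesssim m$. At an unlabeled vertex, $u(x)=\sum_{z\in\Gamma}p_zY_z$, where $p$ is the absorption law. The labels are independent and bounded, with variances bounded below. So the centered sum has second moment $\gtrsim\sum p_z^2$ and fourth moment $\lesssim(\sum p_z^2)^2$. Hölder's inequality gives, conditionally,
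$$\mathbb E|u(x)-v(x)|\ge\tfrac12\mathbb E|u(x)-\mathbb Eu(x)|\gtrsim\Big(\sum_zp_z^2\Big)^{1/2}\ge|\Gamma|^{-1/2}.$$
This proves the second claim. ∎

### A.9 Proof for Theorem 5

The representation (3) reads
$$
u=c^*+q^*+\frac{\lambda_\Gamma}{|\Gamma|}\sum_{z\in\Gamma}H(\cdot,z)q^*(z). \tag{21}
$$
Put
$$\Phi=\max_x\frac{\lambda_\Gamma}{|\Gamma|}\sum_{z\in\Gamma}|H(x,z)|.$$
On $\Gamma$, (21) gives $|Y-c^*-q^*|\le2\Phi$. Averaging with weights $D$ and using $\langle D,q^*\rangle=0$ gives $|\bar Y-c^*|\le2\Phi$. Hence $|q^*-(Y-\bar Y)|\le4\Phi$ on $\Gamma$.

Since $H(\cdot,z)=\int G_n(\cdot,y)\eta_\varepsilon(y-z)d\mu_n(y)$, Theorem 1 and (14) give
$$\|H(\cdot,z)-D(z)G^\varepsilon(\cdot,z)\|_1\lesssim\delta,\qquad\|H(\cdot,z)\|_1\lesssim1.$$
Each $H(\cdot,z)$ has mean zero, so
$$|\langle u,1\rangle-c^*|\le\|q^*\|_1\le2|\Gamma|/n\lesssim\lambda_\Gamma\varepsilon^2.$$
Substituting into (21), the left side of (5) is $\lesssim\delta+\Phi$.

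For arbitrary $\Gamma$, the uniform bounds of Lemma 9 give $\Phi\lesssim|\Gamma|\ell/(n\varepsilon^d)\lesssim|\Gamma|\theta^2$.

Under random labeling, apply (19), which holds for every $m$, to $|H|$ and $\zeta=1_\Gamma$. This gives $\Phi\lesssim\lambda(1+Z)$. Since $\lambda\sqrt{\log n/m}\lesssim\theta\sqrt\lambda$, we obtain $\Phi\lesssim\lambda+\theta^2$. ∎
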